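\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\id{\mathrm{id}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\cB{\mathcal{B}}
\def\cU{\mathcal{U}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}

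\title{Exact Lagrangian controllability at low Reynolds number for analytic targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a fluid governed by the stationary Stokes equation in a smooth bounded connected domain $\Omega\subset\R^N$, $N\ge2$. The control is the velocity on an arbitrary nonempty open part of the boundary, and the fluid sticks to the rest. Given a compact set $K\subset\Omega$ with $\Omega\setminus K$ connected, we determine all the maps that the flow can induce near $K$ while $K$ stays in $\Omega$. They are the real-analytic maps which can be joined to the identity by volume-preserving embeddings into $\Omega$. For such a target, every particle of $K$ is brought exactly to its prescribed position. In particular, for $N=2$ or $3$, an analytic Jordan curve or surface can be sent exactly onto any smoothly isotopic analytic one, provided that they bound regions of $\Omega$ of equal volume. The controls are smooth in space and have any prescribed finite regularity in time.
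\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a bounded connected open subset of $\R^N$, $N\geq 2$, with $C^\infty$ boundary, and let $\Sigma$ be a nonempty open subset of $\partial\Omega$. When inertia is negligible, the velocity $u$ and the pressure $p$ of an incompressible fluid filling $\Omega$ obey the quasi-static Stokes system
\begin{subequations}\label{eq:stokes}
\begin{gather}
-\Delta u+\nabla p=0,\quad \div u=0\quad\text{in }[0,1]\times\Omega,\label{eq:stokes1}\\
u=0\quad\text{on }[0,1]\times(\partial\Omega\setminus\Sigma).
\end{gather}
\end{subequations}
The pressure is normalized to have zero mean. The trace of $u$ on $\Sigma$ is left free and is the control. The particles follow the flow $\phi^u_t$, given by
\[
\partial_t\phi^u_t(x)=u(t,\phi^u_t(x)),\qquad \phi^u_0(x)=x .
\]
Any other time interval reduces to $[0,1]$ by rescaling.

Lagrangian controllability is the problem of carrying a given portion of the fluid to a given place without letting it leave $\Omega$. For \eqref{eq:stokes} it was studied by Glass and Horsin \cite{GH16}. They proved, for $N=2$ or $3$, that a smooth Jordan curve or surface can be driven arbitrarily close, in any $C^k$ norm, to any isotopic one enclosing the same volume. They also observed that the target cannot be reached exactly in general, because the flow is real-analytic in $\Omega$.

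This leaves two questions. Is analyticity the only obstruction to exact controllability? And can one prescribe the final position of each particle, and not only the shape of the set that the particles occupy? We answer both positively, for compact sets which do not disconnect $\Omega$.

Approximate Lagrangian controllability is also known for the Euler equation (Glass and Horsin \cite{GH10,GH12}, see also Horsin and Kavian \cite{HK}), for the Navier--Stokes equation with Navier conditions (Liao, Sueur and Zhang \cite{LSZ}), and in perforated domains (Higaki, Liao and Sueur \cite{HLS}). These results concern the shape of a set. They rest on Runge-type approximation of a velocity field which moves its boundary correctly. This method leaves no freedom for the inner particles, since a Stokes field is determined by its boundary values. Nor does it keep the controls bounded as the error tends to zero.

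In geometric control theory, exact controllability on groups of diffeomorphisms was obtained by Agrachev and Caponigro \cite{AC} when the available vector fields may be multiplied by arbitrary smooth functions, which is not the case here. Without such multipliers, Lie brackets give approximation theorems. See Agrachev and Kazandjian \cite{AK} for volume-preserving maps, and the Anders\'en--Lempert theory \cite{AL,FR} with its recent real version \cite{DHKW}. We use an approximation result of this kind, but most of the work consists in removing the error that it leaves.

\section{Main results}

Throughout the paper, $r\in\N$ is fixed and arbitrary. Let $\cS$ be the Fr\'echet space of the fields $u\in C^\infty(\overline\Omega;\R^N)$ which solve the stationary Stokes equation for some pressure and vanish on $\partial\Omega\setminus\Sigma$.

\begin{definition}
A \emph{control} is an element of $C^r([0,1];\cS)$ which vanishes near $t=0$ and near $t=1$.
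\end{definition}

Thus we identify a solution of \eqref{eq:stokes} with its trace on $\Sigma$. Controls can be concatenated and reversed in time.

\begin{definition}
An \emph{incompressible motion} of a compact set $K\subset\Omega$ is a family $(\Phi_t)_{t\in[0,1]}$ of volume-preserving embeddings of an open neighborhood of $K$ into $\Omega$, of class $C^1$ in $t$ with values in $C^\infty$, such that $\Phi_0=\id$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $K\subset\Omega$ be a compact set such that $\Omega\setminus K$ is connected. Let $(\Phi_t)$ be an incompressible motion of $K$ such that $\Phi_1$ is real-analytic near $K$. Then for any $k\in\N$ and any $\eps>0$ there is a control $u$ such that
\begin{subequations}
\begin{gather}
\phi^u_1=\Phi_1\ \text{ in a neighborhood of }K,\label{eq:exact}\\
\forall t\in[0,1],\quad \phi_t^u(K)\subset\Omega\ \text{ and }\ \|\phi^u_t-\Phi_t\|_{C^k(K)}\le\eps .\label{eq:track}
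\end{gather}
\end{subequations}
\end{theorem}

\begin{remark}
Conversely, if $u$ is a control and $\phi^u_t(K)\subset\Omega$ for all $t$, then $(\phi^u_t)$ is an incompressible motion of $K$, and $\phi^u_1$ is analytic near $K$ by \eqref{eq:ext} below. Hence Theorem~\ref{th:main} describes the reachable maps completely. They depend neither on $\Sigma$ nor on $r$.
\end{remark}

For the problem considered in \cite{GH16} we obtain an exact statement.

\begin{corollary}\label{cor:jordan}
Let $N=2$ or $3$. Let $\gamma_0$ and $\gamma_1$ be real-analytic Jordan curves or surfaces, smoothly isotopic in $\Omega$, whose interiors are contained in $\Omega$ and have the same volume. Then there is a control $u$ such that $\phi^u_t(\gamma_0)\subset\Omega$ for all $t$ and $\phi^u_1(\gamma_0)=\gamma_1$.
\end{corollary}

\begin{remark}
The approximate result of \cite{GH16} also allows curves and surfaces surrounding a hole of $\Omega$, and its controls are $C^\infty$ in time. We do not treat such curves and surfaces, and we do not know whether one can take $r=\infty$ in Theorem~\ref{th:main}. The connectedness assumption in Theorem~\ref{th:main} cannot simply be dropped, see Section~\ref{sec:final}.
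\end{remark}

Theorem~\ref{th:main} follows from a local result which is best stated in $\C^N$. We write $z=x+iy$ and $a\cdot b=\sum a_jb_j$, without conjugation. We denote by $W^*$ the image of a set $W$ under conjugation, and we put $F^*(z)=\overline{F(\bar z)}$. A set or a real-valued function is \emph{symmetric} if it is invariant under conjugation. A holomorphic map is \emph{real} if $F^*=F$. For a symmetric open set $W$ we introduce
\[
\cV(W,\eps):=\big\{F:W\to\C^N\ \text{real holomorphic},\ \det DF=1,\ \sup_W|F-\id|\le\eps\big\},
\]
with the uniform distance. We also set $K^d:=\{z\in\C^N,\ \dist(z,K)\le d\}$.

A solution $u$ of the Stokes equation in an open set $D\subset\R^N$ is biharmonic. By the interior analytic estimates, for some $c_0=c_0(N)\in(0,1)$ it extends holomorphically to
\[
\widetilde D:=\big\{x+iy,\ x\in D,\ |y|<c_0\min(1,\dist(x,\partial D))\big\},
\]
and there
\begin{equation}\label{eq:ext}
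|u(x+iy)|\le C\sup\big\{|u(x')|,\ x'\in\R^N,\ |x'-x|\le\dist(x,\partial D)/2\big\}.
\end{equation}
In particular a control has a holomorphic local flow in $\widetilde\Omega$.

\begin{definition}
A map $A$ is \emph{$\eta$-reachable} on a compact set $Q\subset\widetilde\Omega$ if there is a control $u$ whose flow is defined on $[0,1]\times Q$, satisfies $|\phi_t^u-\id|\le\eta$ there, and is such that $\phi^u_1=A$ on $Q$.
\end{definition}

\begin{theorem}\label{th:local}
Let $K$ be as in Theorem~\ref{th:main} and let $\cN$ be a symmetric open neighborhood of $K$ in $\C^N$. There is $d>0$ with the following property. For any $\eta>0$ there is $\eps>0$ such that every $\Phi\in\cV(\cN,\eps)$ is $\eta$-reachable on $K^d$.
\end{theorem}

The idea is to use the control to \emph{gain analyticity}. We show that a volume-preserving map close to the identity on a suitable complex neighborhood $U$ of $K$ can be composed with a reachable map so as to extend to a neighborhood of $\overline U$. The remaining error then lies in a compact set, and approximate controllability together with Schauder's theorem gives an exact result.

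The gain is obtained near one point $\zeta\in\partial U$ at a time. In Section~\ref{sec:expose} we pull $\zeta$ out through $\Sigma$, far from $\Omega$, while $K$ hardly moves. In this position, the waves which make up the singularities near $\zeta$ are, up to regular terms, brackets of Stokes fields which are exponentially small in $\Omega$. In Section~\ref{sec:bump} we use this to cancel all these waves with a single control.

Several of the tools are borrowed. Enlarging a domain by successive bumps is Grauert's method \cite{Gr}. Section~\ref{sec:expose} is a real, volume-preserving counterpart of the exposing theorem of Diederich, Forn\ae ss and Wold \cite{DFW}. The iteration of Section~\ref{sec:bump} is in the spirit of Forstneri\v c's splitting lemma \cite{Fo}. Products of harmonic exponentials go back to Calder\'on \cite{Ca}, and we correct them on the uncontrolled boundary as in \cite{DKSU}.

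\section{Approximation by Stokes flows}\label{sec:approx}

In the sequel $C$ and $c$ are positive constants whose values may vary.

\subsection{Complex neighborhoods of $K$}\label{sec:tubes}

We call a bounded open set $O\subset\R^N$ \emph{full} if its boundary is smooth and $\R^N\setminus\overline O$ is connected. Each component of $O$ then has a connected boundary, by the Jordan--Brouwer theorem. Consequently, removing $\overline O$ from a connected manifold which contains a neighborhood of it leaves a connected set.

Let $K$ and $\cN$ be as in Theorem~\ref{th:local}. Since $\R^N\setminus K$ is connected, $K$ has arbitrarily small full neighborhoods. Indeed the complement of a given bounded neighborhood of $K$ lies in a closed connected set disjoint from $K$. It suffices to take a smooth neighborhood of $K$ whose closure misses this set, and to fill in its holes.

Choose a full set $O\supset K$ with $\overline O\subset\Omega\cap\cN$. Let $g\in C^\infty(\R^N)$ be a defining function of $O$, negative in $O$ and equal to $|x|^2$ for large $|x|$. For $s_1>0$ small, $g$ has no critical value in $[0,2s_1]$ and the full set $O':=\{g<2s_1\}$ has its closure in $\Omega\cap\cN$. We set
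\[
\rho(z):=g(x)+L|y|^2,\qquad U_s:=\{\rho<s\},\qquad U:=U_0 .
\]
We take $L$ so large that $\overline{U_{s_1}}\subset\cN\cap\widetilde{O'}$, that $\rho$ is strictly plurisubharmonic in $\C^N$, and that for each $\zeta\in\partial U$ the polynomial
$\ell_0(z):=2\partial\rho(\zeta)\cdot(z-\zeta)-\frac L2(z-\zeta)\cdot(z-\zeta)$ satisfies
\begin{equation}\label{eq:levi}
\Re\ell_0(z)\le\rho(z)-|z-\zeta|^2\quad\text{in }\C^N .
\end{equation}
This is possible because $\rho-\Re\ell_0\ge(\frac L2-C)|x-\Re\zeta|^2+\frac L2|y-\Im\zeta|^2$ by Taylor's formula. Note that $d\ell_0(\zeta)\neq0$, and that $\ell_0$ is real if $\zeta$ is.

For an antisymmetric matrix-valued function $\beta$, let $\Div\beta$ be the divergence-free field with components $\sum_j\partial_j\beta_{ij}$. For a symmetric open set $W$, let $\cP(W)$ be the closure of the space of real polynomial divergence-free fields, for locally uniform convergence in $W$.

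For $0\le s\le s_1$, the set $\overline{U_s}$ is polynomially convex, $U_s$ is Stein and Runge, and its cohomology is computed by holomorphic forms \cite[Sections 2.7 and 4.3]{Ho}. Moreover $U_s$ retracts by deformation onto the full set $\{g<s\}$. By Alexander duality it has no cohomology in degrees $N-1$ and $N$. So every holomorphic function on $U_s$ is a divergence, and every holomorphic divergence-free field is of the form $\Div\beta$. Approximating $\beta$ by polynomials and symmetrizing, we see that
\begin{equation}\label{eq:PU}
\text{every real holomorphic divergence-free field on $U_s$ belongs to }\cP(U_s).
\end{equation}

\subsection{Runge approximation and brackets}

An \emph{extension} of $\Omega$ is a compact connected smooth $N$-manifold with boundary $M\supset\overline\Omega$, together with an immersion $\pi:M\to\R^N$ equal to the identity on $\overline\Omega$, such that $\partial\Omega\setminus\Sigma$ is a proper subset of $\partial M$. We write $\Sigma_M$ for the rest of $\partial M$. For instance, $M=\overline\Omega$ is an extension.

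The Stokes equation makes sense on $M$ through $\pi$, and the Dirichlet problem is solved as in a domain of $\R^N$ \cite{BF}. Indeed the regularity theory is local, and the variational theory only needs Poincar\'e's inequality and a right inverse of the divergence, which pass to connected finite unions of overlapping Lipschitz domains. In particular smooth boundary data $b$ with zero flux give a smooth solution, with $\|u\|_{C^j(M)}\le C_j\|b\|_{C^{j+3}(\partial M)}$. We denote by $\cS(M)$ the space of smooth solutions on $M$ which vanish on $\partial\Omega\setminus\Sigma$. Their restrictions to $\overline\Omega$ belong to $\cS$.

In the rest of this subsection, $D$ is an open set whose closure lies in the interior of $M$ and is embedded by $\pi$. We identify $D$ with $\pi(D)$ and we assume that it is full. The next lemma is proved by the duality argument of \cite[Section 4]{GH16}.

\begin{lemma}\label{lem:runge}
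Every solution of the Stokes equation in $\R^N$ is a limit of elements of $\cS(M)$, locally uniformly in $\widetilde D$.
\end{lemma}

\begin{proof}
By interior regularity and \eqref{eq:ext}, it suffices to approximate in $L^2(D)$. Let $f\in L^2(D)$ be orthogonal to $\cS(M)$. Solve $-\Delta v+\nabla q=f1_D$, $\div v=0$ in $M$, with $v=0$ on $\partial M$. For every smooth solution $u$ on $M$ we have
\[
\int_Df\cdot u=\int_{\partial M}(q\mathbf n-\partial_{\mathbf n}v)\cdot u ,
\]
where $\mathbf n$ is the outer normal. Hence $q\mathbf n-\partial_{\mathbf n}v$ is a constant multiple of $\mathbf n$ on $\Sigma_M$, and it vanishes there once we subtract a constant from $q$. The extension of $(v,q)$ by zero across a piece of $\Sigma_M$ is then a solution of the homogeneous equation outside $\overline D$. By analyticity and connectedness, $(v,q)=0$ outside $\overline D$. So $f$ is orthogonal to all smooth solutions on $M$, in particular to those coming from $\R^N$.
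\end{proof}

For $\theta\in\C^N$ near $e_1$ we define
\[
\theta^\pm:=\frac12\Big(\theta\pm i\Big(\frac{\theta\cdot\theta}{\theta_1^2+\theta_2^2}\Big)^{1/2}(-\theta_2,\theta_1,0,\dots,0)\Big).
\]
Then $\theta=\theta^++\theta^-$, $\theta^\pm\cdot\theta^\pm=0$ and $\theta^+\cdot\theta^-=\theta\cdot\theta/2\ne0$. For a constant antisymmetric matrix $\beta$ we put
\[
v(\theta,\beta):=\frac{\beta\theta}{\theta^+\cdot\theta^-}-\frac{(\beta\theta)\cdot\theta^-}{(\theta^+\cdot\theta^-)^2}\,\theta^+ ,
\]
so that $v(\theta,\beta)\cdot\theta^-=0$. With $[u,v]:=(u\cdot\nabla)v-(v\cdot\nabla)u$, a direct computation using $(\beta\theta)\cdot\theta=0$ gives, for $\tau\geq0$,
\begin{equation}\label{eq:bracket}
\big[\theta^+e^{\tau\theta^+\cdot z},\,v(\theta,\beta)e^{\tau\theta^-\cdot z}\big]=\tau\beta\theta\,e^{\tau\theta\cdot z}=\Div\big(\beta e^{\tau\theta\cdot z}\big).
\end{equation}
The two fields in the bracket are harmonic and divergence-free, so they solve the Stokes equation.

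We write $e^u$ for the time-one flow of a stationary field $u$. A \emph{word} is a finite composition of maps $e^{u}$ whose \emph{letters} $u$ belong to $\cS(M)$. We fix $\vartheta\in C_c^\infty(0,1)$, nonnegative and of integral one. To \emph{run} the letter $u$ during $[t_0,t_0+T]$ means to apply the velocity $T^{-1}\vartheta((t-t_0)/T)u$. Running the letters of a word one after the other defines a control, and a local flow in $\widetilde D$. Recall that if $u$ and $v$ are holomorphic and bounded by a small $\delta$ on an open set, then on any fixed compact subset
\begin{equation}\label{eq:comm}
\mathfrak c(u,v):=e^{-v}\circ e^{-u}\circ e^v\circ e^u=\id+[u,v]+O(\delta^3).
\end{equation}

\begin{proposition}\label{prop:approx}
Let $W\subset\widetilde D$ be symmetric and open, and let $Q\subset W$ be compact. Let $Z^\alpha_t\in\cP(W)$ depend continuously on $t\in[0,1]$ and on a parameter $\alpha$ in a compact metric space. Assume that the flow of each $Z^\alpha$ is defined on $[0,1]\times Q$. Then these flows can be approximated, uniformly on $[0,1]\times Q$ and in $\alpha$, by flows of words having a fixed number of letters, each depending continuously on $\alpha$.
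\end{proposition}

\begin{proof}
The closed span of the entire functions $e^{\theta\cdot z}$, $\theta$ near $e_1$, contains the products of $e^{z_1}$ by polynomials, hence all entire functions. Every polynomial divergence-free field is of the form $\Div\beta$ with $\beta$ polynomial. By \eqref{eq:bracket} and Lemma~\ref{lem:runge}, after taking real parts, $\cP(W)$ lies in the closed real span of the brackets of elements of $\cS(M)$.

By a partition of unity in $(t,\alpha)$, we can thus approximate $Z_t^\alpha$, uniformly near the compact union of all the trajectories, by a finite sum $\sum_ic_i(t,\alpha)[u_i,v_i]$ with continuous coefficients. During $[j/n,(j+1)/n]$ we run the composition of the words $\mathfrak c(n^{-1/2}u_i,\,n^{-1/2}c_i(j/n,\alpha)v_i)$. By \eqref{eq:comm} this is an Euler scheme with local error $O(n^{-3/2})$, and points move by $O(n^{-1/2})$ within one step. Gronwall's lemma gives the result.
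\end{proof}

\subsection{Restoring the volume}\label{sec:moser}

We recall Moser's construction \cite{Mo}. Let $F$ be a map whose Jacobian $J$ is close to $1$, and let $Y$ satisfy $\div Y=J-1$. The density $1+s(J-1)$, $s\in[0,1]$, is transported by the field $-Y/(1+s(J-1))$. So the time-one flow $\mu$ of this field satisfies
\begin{equation}\label{eq:moser}
\det D(F\circ\mu)=1 .
\end{equation}

\begin{lemma}\label{lem:moser}
Let $0\le s<s'\le s_1$. To each real holomorphic map $F$ uniformly close to $\id$ on $U_{s'}$ one can associate $\Pi F\in\cV(U_s,C\sup|F-\id|)$, in such a way that $\Pi F=F$ on $U_s$ if $\det DF=1$. The map $\Pi$ depends only on the restriction of $F$ to a relatively compact open subset of $U_{s'}$, and is of class $C^1$ for the uniform norms on this subset and on $U_s$.
\end{lemma}

\begin{proof}
Take $s<s_2<s_3<s_4<s_5<s'$. For $f$ bounded and holomorphic on $U_{s_4}$, let $Pf$ be the holomorphic solution of $\div Y=f$ on $U_{s_3}$ with least $L^2$ norm. It exists by Section~\ref{sec:tubes}. The operator $P$ is linear, preserves reality, and is bounded with values in $L^\infty(U_{s_2})$ by the closed graph theorem. We set $\Pi F:=F\circ\mu$, with $Y=P(J-1)$. This only involves $F$ on $U_{s_5}$, and the stated properties follow from Cauchy's estimates.
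\end{proof}

\section{Pulling a complex point out of the domain}\label{sec:expose}

We fix $R$ such that $\overline\Omega$ lies in the ball $B_R:=\{x\in\R^N,\ |x|<R\}$, and we put $\Lambda:=R+24r+28$. Given $D$, we denote by $\Theta$ a small neighborhood of $e_1$ in $\C^N$ on which
\begin{equation}\label{eq:Theta}
\big|\theta^\pm-\tfrac12(e_1\pm ie_2)\big|\operatorname{diam}(\widetilde D\cup B_R)<\tfrac14 .
\end{equation}

\begin{proposition}\label{prop:expose}
Let $\zeta\in\partial U$, let $Q\subset U$ be compact and let $\eta>0$. There are an extension $M$, a set $D\supset O'$ as in Section~\ref{sec:approx}, a word $\varphi$ and $\theta_0\in\Theta$ with the following properties. The flow of $\varphi$ is defined on $\overline U$, with values in $\widetilde D$, and it moves the points of $Q$ by at most $\eta$. Moreover $\Re e_1\cdot\varphi(\zeta)>\Lambda$, and
\begin{equation}\label{eq:peak}
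\Re\theta_0\cdot(\varphi(z)-\varphi(\zeta))\le-c|z-\zeta|^2\quad\text{for }z\in\overline U .
\end{equation}
\end{proposition}

The proof occupies this section. We speak of the \emph{real case} when $\zeta\in\R^N$, and of the \emph{complex case} otherwise.

\step{Step 0. Enlarging the domain.}
Both $\Omega\setminus\overline{O'}$ and $\R^N\setminus\overline{O'}$ are connected. So there is a smooth embedded arc in $\R^N$ which leaves transversally the component of $O'$ containing $\Re\zeta$, does not meet $\overline{O'}$ again, stays in $\Omega$ until it crosses $\Sigma$ transversally, and ends in $\{x_1>\Lambda+2\}$.

We obtain $M$ by gluing to $\overline\Omega$, along a small piece of $\Sigma$, a thin tube around the part of the arc after the crossing, and by rounding the corners. If the tube passes over $\overline\Omega$, it is regarded as a separate sheet. We obtain $D$ by adding to $O'$ a thinner rounded tube around the whole arc. Then $D$ is full, and if $D_0$ is its component containing $\Re\zeta$, the set $D_0\setminus\overline O$ is connected.

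In the real case we set $\mathcal O:=D_0\setminus\overline O$ and $\theta_*:=e_1$. In the complex case we set
\[
\mathcal O:=\{z\in\widetilde D\setminus\overline U,\ \Re z\in D_0,\ \Im z\cdot\Im\zeta>0\},\qquad\theta_*:=e_1-i\delta\Im\zeta,
\]
with $\delta\in(0,1/2)$ so small that $\theta_*\in\Theta$. Thus $\Re\theta_*\cdot z=x_1+\delta\, y\cdot\Im\zeta$. This open set $\mathcal O$ is connected too, since its fibers over $D_0$ are nonempty half-balls or half-shells.

\step{Step 1. An arc issued from $\zeta$.}
By \eqref{eq:levi}, the hypersurface $\{\ell_0=0\}$ meets $\overline U$ only at $\zeta$. We leave $\zeta$ along a short arc of this hypersurface, real in the real case, and we continue it inside $\mathcal O$ as a smooth embedded arc ending in $\{x_1>\Lambda+2\}$. We approximate it in $C^3$ by a polynomial arc with the same $2$-jet at the origin. This gives a polynomial embedding $\gamma:[0,1]\to\widetilde D$ such that
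\[
\gamma(0)=\zeta,\qquad\ell_0(\gamma(s))=O(s^3),\qquad\gamma((0,1])\subset\mathcal O,\qquad\Re e_1\cdot\gamma(1)>\Lambda+1 .
\]
For small $s$, the third property comes from \eqref{eq:levi}, which gives $\rho(\gamma(s))\ge cs^2-Cs^3$ with constants uniform in the approximation.

In the real case we stop the arc at the first passage of $e_1\cdot\gamma$ through a regular value in $(\Lambda+1,\Lambda+2)$, and we rescale $s$. We then have in addition
\begin{equation}\label{eq:realend}
e_1\cdot\gamma(s)\le e_1\cdot\gamma(1)-c(1-s)\quad\text{on }[0,1].
\end{equation}

Let $\Gamma:=\gamma([0,1])$ and $X:=\overline U\cup\Gamma\cup\Gamma^*$. In the complex case $\Gamma$ and $\Gamma^*$ are disjoint, and in the real case they coincide. So $X$ retracts by deformation onto $\overline U$. By Stolzenberg's theorem \cite{St}, the union $X$ of a polynomially convex compact set $X_0$ and of finitely many $C^1$ curves is polynomially convex if $\check H^1(X;\mathbb Z)\to\check H^1(X_0;\mathbb Z)$ is injective. Hence our set $X$ is polynomially convex. It has arbitrarily small symmetric neighborhoods which are Stein and Runge.

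\step{Step 2. A peak function which vanishes on the arc.}
We claim that there is a function $\ell$, holomorphic near $X$, such that
\begin{equation}\label{eq:ell}
\ell=0\ \text{ and }\ d\ell\ne0\ \text{ on }\Gamma,\qquad\Re\ell\le-c|z-\zeta|^2\ \text{ on }\overline U,
\end{equation}
which is real in the real case and satisfies $\Re\ell<0$ on $\Gamma^*$ in the complex case.

Complete $\gamma'(s)$, $s\in[0,1]$, into a basis by polynomial vectors $\nu_2(s),\dots,\nu_N(s)$, real in the real case. The map $(s,w)\mapsto\gamma(s)+\sum w_j\nu_j(s)$ gives holomorphic coordinates near $\Gamma$. In these coordinates the Taylor polynomial of order two of $\ell_0$ at $\zeta$ has the form $l(w)+s\,l'(w)+l''(w)$, where $l\ne0$ and $l'$ are linear and $l''$ is quadratic. Choose a matrix $B$ such that $l\circ B=l'$, real in the real case, and put $q_0:=l(e^{sB}w)+l''(w)$. Then $q_0=0$ and $dq_0\ne0$ on $\Gamma$, and $q_0=\ell_0+O(|z-\zeta|^3)$. So for $a$ small,
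\[
\Re q_0\le-\tfrac12|z-\zeta|^2\quad\text{on }\overline U\cap\overline B(\zeta,2a).
\]

Let $X_1:=\Gamma\cup(\overline U\cap\overline B(\zeta,2a))$. Let $X_2$ be $\overline U\setminus B(\zeta,a)$, to which we add $\Gamma^*$ in the complex case. Then $X=X_1\cup X_2$ and $\Re q_0<0$ on $X_1\cap X_2$. We can choose neighborhoods $W_j$ of $X_j$, symmetric in the real case, such that $W_1\cup W_2$ is Stein, $q_0$ is defined on $W_1$, and $\Re q_0<0$ on $W_1\cap W_2$. Solving the first Cousin problem \cite[Section 5.5]{Ho}, we write $\log(-q_0)=\alpha_1-\alpha_2$, with $\alpha_j$ holomorphic on $W_j$ and $\alpha_1(\zeta)=0$. In the real case we replace $\alpha_j$ by $(\alpha_j+\alpha_j^*)/2$.

The function $q$ equal to $q_0e^{-\alpha_1}$ on $W_1$ and to $-e^{-\alpha_2}$ on $W_2$ is holomorphic, and its zero set in $X$ is $\Gamma$. In $\overline U$, near $\zeta$, we have $\Re q\le-\frac12|z-\zeta|^2+C|q||z-\zeta|$. Hence for $C_1$ large,
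\[
\Re q-C_1|q|^2\le-c|z-\zeta|^2\quad\text{on }\overline U,
\]
and in the complex case the left-hand side is negative on $\Gamma^*$. In particular $1-C_1q$ does not vanish on $X$. The function $\ell:=q/(1-C_1q)$, whose real part is $(\Re q-C_1|q|^2)/|1-C_1q|^2$, proves the claim.

We fix a symmetric neighborhood $W\Subset\widetilde D$ of $X$ such that $\ell$ is a uniform limit of polynomials near $\overline W$. We also fix a neighborhood $W'\subset W$ of $\Gamma$ on which, in the complex case, $\Re\ell^*\le-c$ and $\Im z\cdot\Im\zeta\ge c$.

\step{Step 3. Sliding along the level sets of $\ell$.}
Choose $\nu(s)$, holomorphic near $[0,1]$ and real in the real case, such that $\nu\cdot\nabla\ell(\gamma)=1$. The antisymmetric matrix $b:=\gamma'\otimes\nu-\nu\otimes\gamma'$ satisfies $b\nabla\ell(\gamma)=\gamma'$. For small $\mu\in\C^N$, let $\ell^\mu(z):=\ell(z)+\mu\cdot(z-\zeta)$, and define $\Psi_\mu$ by
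\[
\partial_s\Psi_\mu(s,z)=b(s)\nabla\ell^\mu(\Psi_\mu(s,z)),\qquad\Psi_\mu(0,z)=z .
\]
This map is holomorphic in $(\mu,s,z)$ near $\{0\}\times[0,1]\times\{\zeta\}$. It preserves $\ell^\mu$, and $\Psi_0(s,\zeta)=\gamma(s)$.

Let $\Delta\subset\C$ be a closed filled ellipse with major axis $[-\delta_1,1]$, $\delta_1>0$. We take it so close to $[0,1]$ that $b$ and $\Psi_\mu$ are defined near a compact convex neighborhood $\Delta'$ of $\Delta$, with $\gamma(\Delta')\subset W'$. Let $s_*\in\partial\Delta$ be a point where the nonconstant harmonic function $\Re\theta_*\cdot\gamma$ attains its maximum over $\Delta$. In the real case we can take $s_*=1$ if $\Delta$ is thin enough. This follows from \eqref{eq:realend}, from the inequality $\Re e_1\cdot\gamma(s)\le e_1\cdot\gamma(\Re s)+C(\Im s)^2$, and from the fact that $(\Im s)^2$ is at most a small multiple of $1-\Re s$ on a thin ellipse.

Let $f_0$ be the conformal map from the closed unit disc onto $\Delta$ with $f_0(0)=0$ and $f_0(1)=s_*$. We set
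\[
f(\omega):=f_0\Big(\frac{\omega}{2-\omega}\Big),\qquad h(\omega):=\theta_*\cdot\gamma(f(\omega)).
\]
These functions are holomorphic near the closed disc, and real in the real case. Since $|2-\omega|^2-|\omega|^2=4\Re(1-\omega)$, Harnack's inequality gives
\begin{equation}\label{eq:harnack}
\Re(h(\omega)-h(1))\le-c\Re(1-\omega)\quad\text{for }|\omega|\le1 .
\end{equation}
In particular $h'(1)$ is real and positive. Note also that $\Re h(1)>\Lambda+1$.

For $n$ large and $\lambda\in\C^N$ in a bounded set, consider the function
\[
(\omega,z)\longmapsto\theta_*\cdot\Psi_{\lambda/n}\big(f(\omega e^{\lambda\cdot(z-\zeta)}),z\big).
\]
At $(1,\zeta)$ its derivatives in $\omega$ and in $z$ have the form $a_1(\lambda/n)$ and $a_1(\lambda/n)\lambda+a_2(\lambda/n)$, where $a_1,a_2$ are holomorphic and $a_1(0)=h'(1)\ne0$. By the implicit function theorem in the parameter $1/n$, there is a convergent sequence $\lambda_n$, real in the real case, for which the derivative in $z$ vanishes. We multiply the corresponding function by $\kappa_n:=h'(1)/a_1(\lambda_n/n)\to1$, and call the result $G_n$.

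For $a$ small, the functions $G_n$ are uniformly bounded on a fixed neighborhood of the set $\{|\omega|\le1\}\times\overline B(\zeta,2a)$, and
\[
G_n(\cdot,\zeta)\to h,\qquad\partial_\omega G_n(1,\zeta)=h'(1),\qquad\partial_zG_n(1,\zeta)=0 .
\]
Using \eqref{eq:harnack} and $|1-\omega|^2\le2\Re(1-\omega)$, we get on that set, for $n$ large,
\begin{align*}
\Re\big(G_n(\omega,z)-G_n(1,\zeta)\big)&\le-c\Re(1-\omega)+o(1)|1-\omega|^2+C|1-\omega||z-\zeta|+C|z-\zeta|^2\\
&\le-\tfrac c2\Re(1-\omega)+C|z-\zeta|^2 .
\end{align*}
If $z\in\overline U$ and $\omega=e^{n\ell(z)}$, then $\Re(1-\omega)\ge\frac12\min(1,cn|z-\zeta|^2)$ by \eqref{eq:ell}. After reducing $a$, we conclude that for all large $n$
\begin{equation}\label{eq:Gn}
\Re\big(G_n(e^{n\ell(z)},z)-G_n(1,\zeta)\big)\le-|z-\zeta|^2\quad\text{on }\overline U\cap B(\zeta,2a).
\end{equation}
We also take $a$ so small that $B(\zeta,2a)\cup B(\bar\zeta,2a)$ misses $Q$, and that for large $n$ the map $\Psi_{\lambda_n/n}$ sends $\Delta'\times B(\zeta,2a)$ into a fixed compact subset of $W'$.

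\step{Step 4. A real divergence-free field.}
Let $\ell_n:=\ell^{\lambda_n/n}$, $F_n:=f(e^{n\ell_n})$ and
\[
V_t:=F_n\,b(tF_n)\nabla\ell_n\quad\text{on }W_n:=\{z\in W,\ |e^{n\ell_n}|<1+c_1\},
\]
where $c_1>0$ is such that $f$ maps the disc of radius $1+2c_1$ into $\Delta'$. We set $Z_t:=V_t$ in the real case, and $Z_t:=V_t+V_t^*$ in the complex case.

The field $V_t$ has the form $B_t(\ell_n)\nabla\ell_n$, where $B_t$ is antisymmetric and holomorphic in a half-plane. Any field of this form is divergence-free. Approximating $B_t$ and $\ell_n$ by polynomials, we see that $Z_t\in\cP(W_n\cap W_n^*)$.

Let $\cU_n$ be the $n^{-2}$-neighborhood of $\overline U$. On this set,
\[
n\Re\ell_n\le-cn|z-\zeta|^2+C|z-\zeta|+C/n\le C/n,
\]
so that $\cU_n\subset W_n\cap W_n^*$ for large $n$. We claim that the flow $S_t$ of $Z_t$ is defined on $[0,1]\times\cU_n$, and that
\begin{align}
S_t(z)&=z+O(e^{-cn})&&\text{on }\cU_n\setminus\big(B(\zeta,a)\cup B(\bar\zeta,a)\big),\label{eq:S1}\\
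S_t(z)&=\Psi_{\lambda_n/n}(tF_n(z),z)+O(e^{-cn})&&\text{on }\cU_n\cap B(\zeta,2a).\label{eq:S2}
\end{align}
The remaining points are covered by $S_t=S_t^*$.

Estimate \eqref{eq:S1} holds because $f(0)=0$, so that $Z_t=O(e^{-cn})$ on a fixed neighborhood of that set. In the real case \eqref{eq:S2} holds without error, since $F_n$ is conserved. In the complex case, $V_t^*=O(e^{-cn})$ on $W'$ and $V_t\cdot\nabla\ell_n=0$. So as long as the trajectory $z(t)$ stays in $W'\cap W_n$, we have $\ell_n(z(t))=\ell_n(z)+O(e^{-cn})$, hence $F_n(z(t))=F_n(z)+O(ne^{-cn})$. Therefore
\[
\dot z(t)=F_n(z)\,b(tF_n(z))\nabla\ell_n(z(t))+O(ne^{-cn}).
\]
The main term is Lipschitz in $z(t)$, uniformly in $n$. Gronwall's lemma gives \eqref{eq:S2}, with a smaller $c$. These estimates also show that the trajectory stays in a compact subset of $W'\cap W_n$, which proves the claim.

\step{Conclusion.}
By \eqref{eq:S2}, the holomorphic function $\kappa_n\theta_*\cdot S_1(z)-G_n(e^{n\ell(z)},z)$ is $O(e^{-cn})$ on $\cU_n\cap B(\zeta,2a)$. The matrix $DS_1(\zeta)$ is $O(n^2)$ and has determinant one, so its inverse is bounded by a power of $n$. We can thus replace $\kappa_n\theta_*$ by some $\theta_n=\kappa_n\theta_*+O(e^{-cn})$ so that the differential of this function vanishes at $\zeta$. By Cauchy's estimates on $B(\zeta,n^{-2})$, the function then differs from its value at $\zeta$ by $O(n^4e^{-cn}|z-\zeta|^2)$. So \eqref{eq:Gn} yields \eqref{eq:peak} for the pair $(S_1,\theta_n)$ on $\overline U\cap B(\zeta,2a)$.

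On the rest of $\overline U$, the function $\Re\theta_n\cdot S_1$ stays below its value at $\zeta$ by a fixed margin. Indeed this value tends to $\Re h(1)>\Lambda+1$, while \eqref{eq:S1} gives the bound $R+1$ away from $\zeta$ and $\bar\zeta$. Near $\bar\zeta$, in the complex case, we use $S_1=S_1^*$ and the inequality $\Re\theta_*\cdot\bar w\le\Re\theta_*\cdot w-2\delta c$ for $w\in W'$. Moreover $S_1(\zeta)\to\gamma(s_*)$, and $\Re e_1\cdot\gamma(s_*)>\Lambda$.

We now fix $n$ large. By Proposition~\ref{prop:approx}, there is a word $\varphi$ whose flow is as close as we wish to $S_t$ on a compact neighborhood of $\overline U$. We define $\theta_0$, close to $\theta_n$, by requiring that $\theta_0\cdot\varphi$ and $\theta_n\cdot S_1$ have the same differential at $\zeta$. These two functions are close in $C^2$ near $\overline U$, so \eqref{eq:peak} persists. The assertion on $Q$ follows from \eqref{eq:S1}. This proves Proposition~\ref{prop:expose}. \qed

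\section{Removing the singularities near a boundary point}\label{sec:bump}

We fix $d>0$ such that $K^{3d}\subset U$, and $\eta\in(0,d/10)$.

\begin{proposition}\label{prop:bump}
For each $\zeta\in\partial U$ there are an open ball $\cB$ centered at $\zeta$ and $\delta>0$ with the following property. Let $\rho'$ be smooth and symmetric with $\|\rho'-\rho\|_{C^2(\C^N)}\le\delta$. Let $\delta'\in(0,\delta]$ and $\eps'>0$. Then there are $\eps''>0$ and a continuous map
\[
\cT:\cV(\{\rho'<0\},\eps'')\longrightarrow\cV(\{\rho'<-\delta'\}\cup\cB\cup\cB^*,\eps')
\]
such that $\cT(F)=F\circ\cA(F)$ on $K^{2d}$, where $\cA(F)$ is $\eta$-reachable on $K^{2d}$ and satisfies $|\cA(F)-\id|\le\eps'$ there.
\end{proposition}

The proof occupies this section. We take $\delta$ small enough that $K^{3d}\subset\{\rho'<-\delta\}$.

\step{Step 0. The geometry after the displacement.}
We apply Proposition~\ref{prop:expose} with $Q=K^{3d}$ and with $\eta/2$. The word $\varphi$ is real, volume-preserving and biholomorphic on a symmetric neighborhood $\cU$ of $\overline U$, with $\varphi(\cU)\subset\widetilde D$. The point $w_0:=\varphi(\zeta)$ is real exactly when $\zeta$ is. On $\varphi(\cU)$ we define
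\[
\psi:=c_2\big(\exp(C_2\,\rho'\circ\varphi^{-1})-1\big),\qquad\theta(\xi):=2\partial\psi(\xi),\qquad G_s:=\{\psi<s\}.
\]

Assume first that $\rho'=\rho$. By \eqref{eq:peak}, the differential of $\rho\circ\varphi^{-1}$ at $w_0$ is a positive multiple of $\Re\theta_0\cdot dw$, and its real Hessian is positive definite on the tangent hyperplane. So we can choose $C_2,c_2>0$ such that $\theta(w_0)=\theta_0$ and that, on a ball $B:=B(w_0,a)\Subset\varphi(\cU)$ and for some $\kappa>0$,
\begin{equation}\label{eq:convex}
\psi(w)\ge\psi(\xi)+\Re\theta(\xi)\cdot(w-\xi)+\kappa|w-\xi|^2 .
\end{equation}
In the complex case we take $B$ disjoint from $B^*$.

From \eqref{eq:peak} and \eqref{eq:Theta} we get $\Re e_1\cdot(w-w_0)\le1/2$ on $\varphi(\overline U)$. Since $|\Im w|<1$ on $\widetilde D$, it follows that $\Re\theta_0^\pm\cdot(w-w_0)\le3/2$ on $\varphi(\overline U)$. Likewise $\Re\theta_0^\pm\cdot(x-w_0)\le(R-\Lambda)/2+3/4$ on $B_R$. Hence there are symmetric open sets
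$\varphi(\overline U)\subset\cW'\Subset\cW\Subset\varphi(\cU)$
and $\lambda\in(0,a/2)$ such that $B(w_0,\lambda)\subset\cW'$ and that, for all $\xi\in B(w_0,\lambda)$, we have $\theta(\xi)\in\Theta$ and
\begin{align}
\Re\theta(\xi)\cdot(w-\xi)&\le-c&&\text{for }w\in\cW\setminus B,\label{eq:far}\\
\Re\theta(\xi)^\pm\cdot(w-\xi)&\le2&&\text{for }w\in\cW,\label{eq:loss}\\
\Re\theta(\xi)^\pm\cdot(x-\xi)&\le-12r-13&&\text{for }x\in B_R.\label{eq:cheap}
\end{align}
All these choices can be made with some margin. For $\delta$ small they remain valid for every $\rho'$ as in the statement, and $\overline{G_0}\subset\cW'$.

Let $\hat\psi$ be the sum of $\psi$ and of a smooth nonnegative convex function, radial about $w_0$ and vanishing on $B(w_0,a/2)$, chosen so that $\hat\psi>1$ near $\partial B$. It satisfies \eqref{eq:convex} with $\hat\theta:=2\partial\hat\psi$. For $s\le0$ we set
\[
V_s:=\{w\in B,\ \hat\psi(w)<s\},\qquad V_s^+:=\{w\in B,\ \hat\psi(w)-\kappa(\lambda-|w-w_0|)_+^2<s\}.
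\]
The set $V_s$ is convex, it is contained in $G_s\cap V_s^+$, and it coincides with $G_s$ in $B(w_0,\lambda)$. Moreover $V_s^+\subset\cW'$.

For $s_0>0$ and $\delta$ small, $V_{-2s_0}$ contains a point $w_1$, which we take real in the real case, and $V^+_{-s_0}$ contains a ball $B(w_0,\lambda')$ with $\lambda'<\lambda$ independent of $\rho'$. We choose $\cB$ such that $\varphi(\cB)\subset B(w_0,\lambda')$.

From now on $\rho'$ is fixed. For small $\sigma>0$, the $c\sigma$-neighborhood of $G_{s-\sigma}$ lies in $G_s$, and the same holds for $V_s$ and $V_s^+$. We use this with Cauchy's estimates without further mention.

\step{Step 1. Exponential solutions which are small in $\Omega$.}
Let $\xi\in B(w_0,\lambda)$ and $\tau\ge0$. Consider $u^0(w):=v\,e^{\tau\theta(\xi)^\pm\cdot(w-\xi)}$, where $v\cdot\theta(\xi)^\pm=0$. We claim that there is $u\in\cS(M)+i\cS(M)$, depending linearly on $v$, such that for all $j$
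\begin{equation}\label{eq:cost}
\|u\|_{C^j(\overline\Omega)}+\sup_{\widetilde D}|u-u^0|\le C_j|v|e^{-12(r+1)\tau}.
\end{equation}

Let $\chi\in C^\infty(\partial M)$ be equal to $1$ on $\partial\Omega\setminus\Sigma$ and supported in $\pi^{-1}(B_R)$. To $\chi\,u^0\circ\pi$ we add a multiple of a fixed smooth field supported in $\Sigma_M$, so as to cancel the flux. Let $u^1$ be the solution on $M$ with these boundary data, and let $u:=u^0\circ\pi-u^1$. By \eqref{eq:cheap}, both $\|u^0\|_{C^j(\overline\Omega)}$ and $\|u^1\|_{C^j(M)}$ are at most $C_j|v|(1+\tau)^{j+3}e^{-(12r+13)\tau}$. With \eqref{eq:ext}, this gives \eqref{eq:cost}.

\step{Step 2. Splitting a map close to the identity.}
We set
\[
n_0:=(2N+5)(2N+1)+3,\qquad n_1:=4(n_0+3)(r+1).
\]
Let $\sigma>0$ be small, let $\eps:=\sigma^{n_1}$ and let $s\in[-s_0+10\sigma,0]$. In Steps 2 and 3 the constants do not depend on $\sigma$ and $s$. We consider a holomorphic map $E=\id+f$ on $V_s$ such that $\det DE=1$ and $|f|\le\eps$. In the real case we assume that $E$ is real.

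On $V_{s-\sigma}$ we have $\div f=O(\sigma^{-2}\eps^2)$. With $w^t:=w_1+t(w-w_1)$, put
\[
\beta(w):=\int_0^1t^{N-2}\big(f(w^t)\otimes(w-w_1)-(w-w_1)\otimes f(w^t)\big)\,dt .
\]
Then $|\beta|\le C\eps$ on $V_s$, and on $V_{s-\sigma}$
\[
f(w)-\Div\beta(w)=(w-w_1)\int_0^1t^{N-1}(\div f)(w^t)\,dt=O(\sigma^{-2}\eps^2).
\]

Leray's formula for convex domains \cite[Chapter IV, \S3]{Ra} reads
\[
\beta(w)=\int_{\partial V_{s-\sigma}}\frac{\beta(\xi)\,d\mu(\xi)}{\big(\hat\theta(\xi)\cdot(\xi-w)\big)^N},\qquad w\in V_{s-\sigma}.
\]
Here $d\mu$ is a constant multiple of $\partial\hat\psi\wedge(\bar\partial\partial\hat\psi)^{N-1}$, so its total mass is bounded. We write $\beta=\beta'+\beta''$, where $\beta'$ is the integral over the cap $\mathcal C:=\partial V_{s-\sigma}\cap B(w_0,\lambda)$. If $\xi\in\partial V_{s-\sigma}\setminus\mathcal C$ and $w\in V^+_{s-2\sigma}$, then \eqref{eq:convex} for $\hat\psi$ gives $\Re\hat\theta(\xi)\cdot(\xi-w)\ge\sigma$. So $\beta''$ is holomorphic and $O(\sigma^{-N}\eps)$ on $V^+_{s-2\sigma}$.

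If $\xi\in\mathcal C$ and $w\in G_{s-2\sigma}$, then $\Re\theta(\xi)\cdot(w-\xi)\le-\sigma$ by \eqref{eq:convex} and \eqref{eq:far}. Hence on $G_{s-2\sigma}$
\[
\beta'(w)=\int_{\mathcal C}\int_0^\infty\frac{\tau^{N-1}}{(N-1)!}\,e^{\tau\theta(\xi)\cdot(w-\xi)}\beta(\xi)\,d\tau\,d\mu(\xi).
\]
The part $\tau>\sigma^{-2}$ is $O(\sigma^3\eps)$. We divide $[0,\sigma^{-2}]\times\mathcal C$ into at most $\sigma^{-n_0}$ cells of diameter at most $\sigma^{2N+5}$. In the $m$-th cell we freeze the exponential at a point $(\tau_m,\xi_m)$, chosen independently of $E$. The exponential is $C\sigma^{-2}$-Lipschitz in $(\tau,\xi)$, so this changes the integral by $O(\sigma^{-2}\sigma^{2N+5}\sigma^{-2N}\eps)=O(\sigma^3\eps)$.

We write $\theta_m:=\theta(\xi_m)$. We call $\beta_m$ the integral of $\tau^{N-1}\beta(\xi)/(N-1)!$ over the $m$-th cell. It is an antisymmetric matrix, depending linearly and continuously on $f$, and $|\beta_m|\le\eps$. We have obtained
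\begin{equation}\label{eq:split}
f=\sum_mY_m+\Div\beta''+O(\sigma^2\eps)\ \text{ on }V_{s-3\sigma},\qquad Y_m(w):=\tau_m\beta_m\theta_m\,e^{\tau_m\theta_m\cdot(w-\xi_m)} .
\end{equation}
Note that $|Y_m|\le C\sigma^{-2}\eps$ on $G_{s-2\sigma}\cup(\cW\setminus B)$.

\step{Step 3. Cancelling the waves $Y_m$ by a word.}
By \eqref{eq:bracket}, $Y_m$ is the bracket of the two fields
\[
\eps^{1/2}\theta_m^+\,e^{\tau_m\theta_m^+\cdot(w-\xi_m)}\quad\text{and}\quad\eps^{-1/2}v(\theta_m,\beta_m)\,e^{\tau_m\theta_m^-\cdot(w-\xi_m)} .
\]
Let $u_m=u_m'+iu_m''$ and $v_m=v_m'+iv_m''$ be the solutions that Step 1 associates with them, where $u'_m,u''_m,v'_m,v''_m\in\cS(M)$. By \eqref{eq:loss} and \eqref{eq:cost}, these four fields are $O(\eps^{1/2}e^{2\tau_m})$ on $\cW$, and $[u_m,v_m]=Y_m+O(\eps)$ on $\cW'$.

Let $\iota:=1/2$ in the real case and $\iota:=1$ in the complex case. We define the real fields
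\[
Z_m:=\iota\big([u_m,v_m]+[u_m,v_m]^*\big)=2\iota\big([u_m',v_m']-[u_m'',v_m'']\big),\qquad J_m:=Z_m-\iota(Y_m+Y_m^*).
\]
Then $J_m=O(\eps)$ on $\cW'$, and $Z_m=O(\sigma^{-2}\eps)$ on $G_{s-2\sigma}$. We also define
\[
h:=\begin{cases}\frac12\big(\Div\beta''+(\Div\beta'')^*\big)-\sum_mJ_m&\text{in the real case},\\[2pt]
\Div\beta''-\sum_m(Y_m^*+J_m)&\text{in the complex case}.\end{cases}
\]
This field is holomorphic, divergence-free and $O(\sigma^{-n_0-2}\eps)$ on $V^+_{s-3\sigma}$. In the complex case we use here that $(V_s^+)^*\subset\cW\setminus B$. From \eqref{eq:split}, symmetrized in the real case, we get
\begin{equation}\label{eq:split2}
f=\sum_mZ_m+h+O(\sigma^2\eps)\quad\text{on }V_{s-3\sigma}.
\end{equation}

The fields $u_m$ and $v_m$ may be very large on $\cW$, so we use many small commutators. Let $p_m:=\lceil e^{12\tau_m}\rceil$ and
\[
P_m:=\mathfrak c\big(p_m^{-1/2}u_m',\,-2\iota p_m^{-1/2}v_m'\big)\circ\mathfrak c\big(p_m^{-1/2}u_m'',\,2\iota p_m^{-1/2}v_m''\big).
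\]
The eight letters of $P_m$ are $O(p_m^{-1/3}\eps^{1/2})$ on $\cW$. By \eqref{eq:comm},
\[
P_m=\id-p_m^{-1}\big(Z_m+O(\eps^{3/2})\big)\quad\text{on }\cW' .
\]
Let $A$ be the word obtained by composing, for all $m$, the $p_m$-th iterates of $P_m$. Starting from a point of $G_{s-5\sigma}$, the displacements due to the successive factors $P_m$ add up to $O(\sigma^{-n_0-2}\eps)$. So the point stays in $G_{s-4\sigma}$, where $DZ_m=O(\sigma^{-3}\eps)$, and
\begin{equation}\label{eq:A}
A=\id-\sum_mZ_m+O\big(\sigma^{-n_0}\eps^{3/2}+\sigma^{-2n_0-5}\eps^2\big)\quad\text{on }G_{s-5\sigma}.
\end{equation}
While $A$ is being run, these points move by $O(\eps^{1/2})$.

Since $\eps^{1/4}\le\sigma^{n_0+3}$, the error in \eqref{eq:A} is $O(\sigma^2\eps)$, and for $\sigma$ small
\begin{equation}\label{eq:small}
|A-\id|\le\eps^{3/4}\ \text{ on }G_{s-5\sigma},\qquad|h|\le\eps^{3/4}\ \text{ on }V^+_{s-3\sigma}.
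\end{equation}
Consequently $E':=e^{-h}\circ E\circ A$ is well defined on $V_{s-10\sigma}$. It has Jacobian one, and it is real in the real case. By \eqref{eq:split2} and \eqref{eq:A}, for $\sigma$ small,
\begin{equation}\label{eq:gain}
|E'-\id|\le C\big(\sigma^2\eps+\sigma^{-1}\eps^{3/2}\big)\le2^{-n_1}\eps\quad\text{on }V_{s-10\sigma}.
\end{equation}
The maps $A$, $h$ and $E'$ depend continuously on $E$.

Finally, we run each letter of $P_m$ during a time $\sigma^{n_0+1}/p_m$. The whole word $A$ then takes a time at most $8\sigma$. By \eqref{eq:cost} and the choice of $n_1$, the corresponding velocity satisfies, for all $j$,
\begin{equation}\label{eq:Cr}
\|u\|_{C^r_tC^j(\overline\Omega)}\le C_j\max_m\,\eps^{1/2}e^{-12(r+1)\tau_m}\big(p_m\sigma^{-n_0-1}\big)^{r+1}\le C_j\eps^{1/4}.
\end{equation}

\step{Step 4. Iteration.}
Let $\sigma_0$ be small, and put $\sigma_n:=2^{-n}\sigma_0$ and $\eps_n:=\sigma_n^{n_1}$. Define the levels $l_0:=0$ and $l_{n+1}:=l_n-10\sigma_n$, which decrease to $l_\infty:=-20\sigma_0>-s_0$. We choose $\eps''$ so small that $E_0:=\varphi\circ F\circ\varphi^{-1}$ belongs to $\cV(G_0,\eps_0)$ for all $F\in\cV(\{\rho'<0\},\eps'')$.

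By \eqref{eq:gain} we can apply Steps 2 and 3 repeatedly, with $(s,\sigma)=(l_n,\sigma_n)$. We obtain words $A_n$, fields $h_n$, and maps $E_n$ with $|E_n-\id|\le\eps_n$ on $V_{l_n}$, such that
\[
E_0\circ A_0\circ\dots\circ A_n=e^{h_0}\circ\dots\circ e^{h_n}\circ E_{n+1}\quad\text{on }V_{l_{n+1}} .
\]
The map $A_n$ sends $G_{l_{n+1}}$ into $G_{l_n-\sigma_n}$, and $e^{h_n}$ sends $V^+_{l_{n+1}}$ into $V^+_{l_n-\sigma_n}$. By \eqref{eq:small} and Cauchy's estimates, the $n$-th factor changes each of the two products below by $O(\sigma_n^{-1}\eps_n^{3/4})$. Hence the limits
\[
A_\infty:=\lim A_0\circ\dots\circ A_n\ \text{ on }G_{l_\infty},\qquad H:=\lim e^{h_0}\circ\dots\circ e^{h_n}\ \text{ on }V^+_{l_\infty}
\]
exist uniformly in $w$ and $F$. They depend continuously on $F$, have Jacobian one, and lie within $\sum\eps_n^{3/4}$ of the identity. The map $A_\infty$ is real, and so is $H$ in the real case. We have
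\begin{equation}\label{eq:glue}
E_0\circ A_\infty=H\quad\text{on }V_{l_\infty}.
\end{equation}

\step{Conclusion.}
For $\sigma_0$ small, $\varphi$ maps $\{\rho'<-\delta'\}$ into $G_{l_\infty}$. We set $\cA(F):=\varphi^{-1}\circ A_\infty\circ\varphi$, and
\[
\cT(F):=F\circ\cA(F)\ \text{ on }\{\rho'<-\delta'\},\qquad\cT(F):=\varphi^{-1}\circ H\circ\varphi\ \text{ on }\cB .
\]
The two definitions agree on the overlap by \eqref{eq:glue}, because $V_{l_\infty}$ and $G_{l_\infty}$ coincide in $\varphi(\cB)$. In the complex case $\cB\cap\cB^*=\emptyset$, and we extend $\cT(F)$ to $\cB^*$ by reflection. The map $\cT$ is continuous, and the bounds by $\eps'$ hold for $\sigma_0$ small.

It remains to produce $\cA(F)$ by a control. We first run $\varphi$. Then we run the words $\dots,A_2,A_1,A_0$, in this order, on adjacent intervals of lengths $8\sigma_n$, which accumulate on the left at some time $t_*$. Finally we run $\varphi$ backwards. By \eqref{eq:Cr}, the velocity and its first $r$ time derivatives tend to $0$ in $\cS$ as $t\downarrow t_*$, so this is a control. By continuity of the flow with respect to the initial time, the middle part produces $A_\infty$ on $\varphi(K^{2d})$. For $\sigma_0$ small the points of $K^{2d}$ move by at most $\eta$. In particular they stay in $U\subset\widetilde{O'}$, where the holomorphic extensions from $D$ and from $\Omega$ coincide. This proves Proposition~\ref{prop:bump}. \qed

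\section{Proof of Theorem~\ref{th:local}}

We keep $d$ and $\eta$ as in Section~\ref{sec:bump}. Since $\eta$ is arbitrarily small, it is enough to obtain $3\eta$-reachability.

\step{Step 1. Gaining analyticity along the whole boundary.}
We cover $\partial U$ by balls $\cB_1,\dots,\cB_m$ given by Proposition~\ref{prop:bump}. We choose symmetric functions $\chi_j\in C_c^\infty(\cB_j\cup\cB_j^*)$, with $\chi_j\ge0$ and $\sum\chi_j\ge1$ on $\partial U$. We put
\[
\rho_j:=\rho-\kappa\sum_{i\le j}\chi_i+\frac{j\kappa}{2m},\qquad0\le j\le m .
\]
Then $\{\rho_j<0\}\subset\{\rho_{j-1}<-\kappa/(2m)\}\cup\cB_j\cup\cB_j^*$. For $\kappa>0$ small, Proposition~\ref{prop:bump} applies to $\cB_j$ with $\rho'=\rho_{j-1}$ and $\delta'=\kappa/(2m)$. Moreover $\rho_m<0$ on $\overline U$, so $U_{5s}\subset\{\rho_m<0\}$ for some $s\in(0,s_1/5)$.

We compose the $m$ maps given by Proposition~\ref{prop:bump}. We choose their smallness parameters starting from the last one, and all of them below $\eta/m$. In this way, for any $\eps'>0$ we find $\eps''>0$ and a continuous map $\cT:\cV(U,\eps'')\to\cV(U_{5s},\eps')$ such that
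\begin{equation}\label{eq:T}
\cT(F)=F\circ\cA(F)\ \text{ on }K^{3d/2},\quad\text{where $\cA(F)$ is $2\eta$-reachable on }K^{3d/2}.
\end{equation}

\step{Step 2. Approximate inversion of the remainder.}
By Montel's theorem, $\cV(U_{5s},\eps')$ is compact for locally uniform convergence. For $H$ in this set, Lemma~\ref{lem:moser} gives a path
\[
H_t:=\Pi(\id+t(H-\id))\in\cV(U_{4s},C\eps')
\]
from $\id$ to $H$. We fix $\eps'$ small. Then $Z_t^H:=\partial_tH_t\circ H_t^{-1}$ is a real divergence-free field on $U_{3s}$, which depends continuously on $(t,H)$. The flow of $-Z^H_{1-t}$ is defined on $\overline{U_{2s}}$, moves its points by at most $\eta/2$, and equals $H^{-1}$ at time one.

We apply \eqref{eq:PU} and Proposition~\ref{prop:approx}, with $M=\overline\Omega$ and $D=O'$. For any $\eps_1>0$ we get words $\mathfrak w(H)$, continuous in $H$ and $\eta$-reachable on $\overline{U_{2s}}$, such that
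\begin{equation}\label{eq:inv}
|H\circ\mathfrak w(H)-\id|\le\eps_1/2\quad\text{on }U_{2s}.
\end{equation}

\step{Step 3. A fixed point.}
Let $\mathcal K$ be the set of real holomorphic maps $F:U_s\to\C^N$ with $|F-\id|\le\eps_1$. It is convex, and compact for locally uniform convergence. We fix $\eps_1$ so small that its elements are injective on $U$, and that Lemma~\ref{lem:moser} defines a continuous map $\Pi:\mathcal K\to\cV(U,\eps'')$.

Let $\Phi\in\cV(\cN,\eps)$. If $\eps$ is small enough, $\Phi^{-1}$ is defined on $U_s$, takes its values in $U_{2s}$, and lies within $\eps_1/2$ of the identity. By \eqref{eq:inv}, the formula
\[
F\longmapsto H\circ\mathfrak w(H)\circ\Phi^{-1},\qquad\text{where }H:=\cT(\Pi F),
\]
defines a continuous map from $\mathcal K$ to itself. By the Schauder--Tychonoff theorem it has a fixed point $F$. This $F$ has Jacobian one, so $\Pi F=F$ on $U$. By \eqref{eq:T} we have, on $K^d$,
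\[
F\circ\Phi=H\circ\mathfrak w(H)=F\circ\cA(F)\circ\mathfrak w(H).
\]
Since $F$ is injective on $U$, we conclude that $\Phi=\cA(F)\circ\mathfrak w(H)$ on $K^d$. This map is $3\eta$-reachable on $K^d$, which proves Theorem~\ref{th:local}. \qed

\section{Proof of Theorem~\ref{th:main} and of Corollary~\ref{cor:jordan}}

In \eqref{eq:track}, the inclusion follows from the estimate when $\eps$ is small, so we only prove the estimate.

\subsection{The case of an analytic motion}\label{sec:analytic}

Assume that $(t,x)\mapsto\Phi_t(x)$ is real-analytic near $[0,1]\times K$, and let $X_t:=\partial_t\Phi_t\circ\Phi_t^{-1}$. For each $t_0$, the set $\Omega\setminus\Phi_{t_0}(K)$ is connected, by the isotopy extension theorem. For $t$ near $t_0$, the field $X_t$ is holomorphic and divergence-free on a fixed complex neighborhood of $\Phi_{t_0}(K)$. We apply Section~\ref{sec:tubes} to this compact set and this neighborhood. By \eqref{eq:PU}, Proposition~\ref{prop:approx} applies to $X$ on a time interval around $t_0$, with $M=\overline\Omega$.

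We cover $[0,1]$ by finitely many such intervals and we concatenate the words. We find a symmetric complex neighborhood $\cN'$ of $K$, near whose closure the maps $\Phi_t$ are biholomorphic, with the following property. For any $\eps'>0$ there is a control $v$ such that $|\phi^v_t-\Phi_t|\le\eps'$ on $[0,1]\times\cN'$.

Let $\cN\Subset\cN'$ be a smaller symmetric neighborhood of $K$, and let $d$ be given by Theorem~\ref{th:local}. Fix a small $\eta>0$. The map $(\phi_1^v)^{-1}\circ\Phi_1$ belongs to $\cV(\cN,C\eps')$, so it is $\eta$-reachable on $K^d$ if $\eps'$ is small enough. Let $u$ be the control which produces this map during $[0,\eps']$, and then follows $v$, rescaled to $[\eps',1]$. Then $\phi^u_1=\Phi_1$ on $K^d$. Moreover $|\phi_t^u-\Phi_t|\le C(\eta+\eps')$ on $[0,1]\times K^d$, where $C$ and $d$ do not depend on $\eta$ and $\eps'$. Cauchy's estimates give \eqref{eq:track}.

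\subsection{The general case}\label{sec:general}

It suffices to approximate $(\Phi_t)$ in $C^k(K)$, uniformly in $t$, by an analytic motion with the same final map near $K$. Choose full sets $K\subset O_1\Subset O_2\Subset O_3$ such that the maps $\Phi_t$ are defined, and $\Phi_1$ is analytic, near $\overline{O_3}$.

Since $\overline{O_3}$ has no cohomology in degree $N-1$, we can write $X_t=\Div\beta_t$ on $\Phi_t(\overline{O_3})$, with $\beta$ continuous in $t$ and smooth in $x$. To see this, pull back to $\overline{O_3}$ the closed $(N-1)$-form associated with $X_t$, and apply a continuous linear right inverse of the exterior derivative. We approximate $\beta$ by polynomials in $(t,x)$. The corresponding flows $\Psi_t$ are analytic incompressible motions, arbitrarily close to $\Phi_t$ in $C^{k+4}$ on a fixed neighborhood of $\overline{O_2}$.

The map $E:=\Psi_1^{-1}\circ\Phi_1$ is analytic, volume-preserving and close to $\id$ in $C^{k+4}(\overline{O_2})$. Let $F_t:=\id+t(E-\id)$ and $J_t:=\det DF_t$. Take $\chi\in C_c^\infty(O_2)$ equal to $1$ near $\overline{O_1}$, and let $Y_t$ be the gradient of the Newtonian potential of $\chi(J_t-1)$. This field is small in $C^{k+2}$, and it vanishes for $t=0$ and $t=1$. It is a polynomial in $t$, whose coefficients are analytic in the interior of $\{\chi=1\}$, where $\div Y_t=J_t-1$.

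Let $\mu_t$ be the associated map in \eqref{eq:moser}. Then $F_t\circ\mu_t$ is volume-preserving on $O_1$, analytic in $(t,x)$, close to $\id$ in $C^{k+1}$, and it joins $\id$ to $E$. The motion $\Psi_t\circ F_t\circ\mu_t$ has the required properties, and Section~\ref{sec:analytic} concludes the proof of Theorem~\ref{th:main}. \qed

\subsection{Proof of Corollary~\ref{cor:jordan}}

Let $K_0$ and $K_1$ be the compact regions bounded by $\gamma_0$ and $\gamma_1$. Their complements in $\Omega$ are connected. By Krygin's theorem \cite{Kr}, in the form used in \cite{GH10,GH12} and in \cite[Theorem 5.1]{GH16}, the flow of a smooth compactly supported divergence-free field in $\Omega$ carries $K_0$ onto $K_1$. We only have to replace this motion by one whose final map is analytic.

As in Section~\ref{sec:general}, we approximate it by an analytic motion $\Psi_t$. The set $K':=\Psi_1(K_0)$ has the same volume as $K_1$. Its boundary is the normal graph over $\gamma_1$ of an analytic function which is small in $C^3$. Let $f$ be the harmonic extension to $K_1$ of the corresponding displacement. It is small in $C^2(K_1)$, and $\id+f$ is a diffeomorphism from $K_1$ onto $K'$.

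We use the fact that solutions of the Dirichlet and Neumann problems for the Laplacian, with analytic data in an analytic domain, extend analytically across the boundary \cite[Chapter 6]{Mor}. In particular $f$ is analytic near $K_1$. By the implicit function theorem there is a small analytic function $a(t)$, with $a(0)=a(1)=0$, such that the Jacobian $J_t$ of $F_t:=(1+a(t))\id+tf$ has mean value one on $K_1$.

Let $Y_t:=\nabla\psi_t$, where $\Delta\psi_t=J_t-1$ in $K_1$ and $\partial_{\mathbf n}\psi_t=0$ on $\gamma_1$. The functions $J_t-1$ stay in a finite-dimensional space of functions analytic near $K_1$. So $Y_t$ is analytic in $(t,x)$ on a fixed neighborhood of $K_1$. As it is tangent to $\gamma_1$, the associated map $\mu_t$ preserves $K_1$ and is defined near it. Thus $F_t\circ\mu_t$ is an analytic incompressible motion which carries $K_1$ onto $K'$.

Following $\Psi_t$, and then this last motion backwards, we get after a change of time an incompressible motion of $K_0$. Its final map is analytic and sends $K_0$ onto $K_1$. Theorem~\ref{th:main} gives the result. \qed

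\section{A final remark}\label{sec:final}

One example shows that two features of Theorem~\ref{th:main} are needed. Let $K$ be nonempty and let $a\in\Omega\setminus K$. Define $\Phi_t(x)$ by rotating $x$ about $a$, in the first two coordinates, through the angle $t\delta/|x-a|^2$. For $\delta>0$ small this is an incompressible motion of $K$. The map $\Phi_1$ is analytic in $\R^N\setminus\{a\}$ and is not differentiable at $a$.

First, the control has to let fluid in and out through $\Sigma$. If $u\cdot\mathbf n=0$ on $\partial\Omega$ at all times, then $\phi^u_1$ is analytic in the whole of $\Omega$. By analytic continuation in $\Omega\setminus\{a\}$, it cannot satisfy \eqref{eq:exact}.

Second, the theorem fails in general if $\Omega\setminus K$ is not connected. Take for $K$ a closed spherical shell centered at $a$, whose inner ball lies in $\Omega$. If $\phi^u_t(K)\subset\Omega$ for all $t$, then $\partial\Omega$ never crosses the moving shell, so the inner ball remains in $\Omega$ too. Hence $\phi^u_1$ is analytic on the union of the shell and the ball, and again \eqref{eq:exact} is impossible.

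\end{document}
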